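\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Langevin Dynamics on Manifolds without Smoothness:\\
Fast Convergence and Exact Bias of the Geodesic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
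The Geodesic Langevin Algorithm (GLA) samples approximately from a density $e^{-f}$ on a closed manifold using only gradients, Gaussian vectors and the exponential map. Wang, Lei and Panageas \cite{WLP} bounded its KL error assuming a log-Sobolev inequality, a Lipschitz gradient, and bounds on the joint densities of the iterates. We remove the last two assumptions. For every Lipschitz $f$, GLA with stepsize $\eps$ converges geometrically in KL and $2$-R\'enyi divergence up to a bias $O(\eps)$. The constants are polynomial, and the only curvature information they use is a lower Ricci bound. The bias improves to $O(\eps^{3/2})$ for semiconcave potentials such as the squared distance. We show that it is $O(\eps^2)$ if and only if $f\in W^{2,2}$, and we find its exact leading term for every other Lipschitz potential on every closed manifold.
\end{abstract}

\section{Introduction}
Let $\nu=e^{-f}$ be a probability density with respect to the volume of a closed Riemannian manifold $M$ of dimension $n\ge2$. We ask how fast and how accurately a discretized Langevin diffusion samples from $\nu$. The available guarantees \cite{WLP,LE,GV,CZS,BLST,ZS} require at least a Lipschitz gradient, and on a closed manifold this excludes the most basic potentials. Neither the distance $d(\cdot,p)$ nor its square is differentiable everywhere: at a point farthest from $p$ both are maximal, yet both decrease at a positive rate towards $p$. So the Riemannian analogues of the Gaussian and Laplace distributions are not covered.

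\paragraph{Geodesic Langevin Algorithm (GLA).}
In normal coordinates at the current point, which is the form analyzed in \cite{WLP}, the algorithm reads
\begin{equation}\label{GLA}
x_{k+1}=\Exp_{x_k}\big(-\eps\grad f(x_k)+\sqrt{2\eps}\,\xi_k\big),
\end{equation}
with $\xi_k$ standard Gaussian in $T_{x_k}M$. Let $\rho_k$ be the law of $x_k$, and let $H$ denote KL divergence. If $\nu$ has log-Sobolev constant $\alpha$ and $\grad f$ is $L$-Lipschitz, the main theorem of \cite{WLP} states that for small $\eps$
\begin{equation}\label{old}
H(\rho_k|\nu)\le e^{-\alpha k\eps}H(\rho_0|\nu)+\frac{16\eps}{3\alpha}\big(2nL^2+2n^3K_2C+nK_3K_4\big).
\end{equation}
Here $K_2$ and $K_3$ are assumed bounds on expressions in the derivatives of the joint densities of the process. The authors leave the removal of that assumption open. We remove it together with the smoothness of $f$. From now on $C$ and $c$ denote positive absolute constants, unless we say otherwise.

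\begin{theorem}[Informal]\label{thm:informal}
Let $\Ric\ge-K$, let $f$ be $G$-Lipschitz, and let $\nu$ satisfy the log-Sobolev inequality with constant $\alpha$. Put $\kappa=1+(K+G^2)/\alpha$. If $\eps\le c\min\{(n^2G^2)^{-1},(n\alpha\kappa^2)^{-1}\}$, then GLA started from the uniform distribution satisfies
\[
H(\rho_k|\nu)\le \frac{CG^2}{\alpha}\,e^{-\alpha k\eps/2}+Cn\kappa G^2\eps .
\]
Its stationary law $\nu_\eps$ has $H(\nu_\eps|\nu)=O(\eps^2)$ if and only if $f\in W^{2,2}(M)$. For every other Lipschitz $f$, as $\eps\to0$,
\[
H(\nu_\eps|\nu)\sim\frac12\int_M\frac{(\psi(-\eps\Delta)\nu)^2}{\nu}\,dx,\qquad \psi(a)=1-\frac{a}{e^a-1}.
\]
\end{theorem}

In particular, KL error $\delta\le1$ is reached in $O\big((n^2\kappa+n\kappa^2/\delta)\log(2\kappa/\delta)\big)$ iterations. Drawing the stepsize at random divides this count by $n$.

The contributions of the paper are as follows.
\begin{itemize}
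\item We prove non-asymptotic convergence for all Lipschitz potentials, with exact or stochastic gradients (Theorem \ref{thm:main}). Every start with finite KL divergence is covered (Corollary \ref{cor:start}).
\item A single modulus of smoothness controls the bias. It gives the orders $\eps$, $\eps^{1+\theta}$, $\eps^{3/2}$ and $\eps^2$ for Lipschitz, $C^{1,\theta}$, semiconcave and $W^{2,2}$ potentials, without logarithms (Corollary \ref{cor:rates}).
\item We determine the bias of each individual potential outside $W^{2,2}$, including the constant (Theorem \ref{thm:exact}). We also show that the bound $nG^2\eps$ is attained (Proposition \ref{prop:lower}).
\end{itemize}

\paragraph{Comparison to literature.}
Apart from \eqref{old}, the KL bounds we know for unadjusted Langevin algorithms on manifolds use exact Brownian increments in place of the Gaussian step. Li and Erdogdu \cite{LE} obtain bias $O(\eps)$ on products of spheres. Gatmiry and Vempala \cite{GV} obtain bias of order $n^{5/2}\eps/\alpha$ on self-concordant Hessian manifolds, for $f$ with Lipschitz gradient and Hessian.

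For \eqref{GLA} itself, Cheng, Zhang and Sra \cite{CZS} prove a $W_1$ error $\tilde O(\eps^{1/2})$ under a Lipschitz gradient and a sectional curvature bound. For nonconvex $f$ their constants can be exponential in the squared diameter, and their stochastic gradient theorem needs positive Bakry--\'Emery curvature. Zhan and Sugiyama \cite{ZS} prove order $1/2$ in $W_p$ for $C^1$ drifts under a Bakry--\'Emery condition. Bharath, Lewis, Sharma and Tretyakov \cite{BLST} prove weak order one for smooth potentials and smooth observables.

We obtain KL order one with no smoothness, and KL order two under a condition weaker than a Lipschitz gradient. Theorem \ref{thm:informal} involves neither sectional curvature nor injectivity radius.

\section{Related Works}
In Euclidean space, Vempala and Wibisono \cite{VW} proved the prototype of \eqref{old}. Second-order KL bounds for smoother drifts are due to Mou et al.\ \cite{MFWB}, and first-order Wasserstein bias for smooth strongly convex potentials is studied in \cite{PW}. Nonsmooth potentials are treated under convexity or semiconvexity in \cite{DMM,Lehec,FH,LMS}. Bencheikh and Jourdain \cite{BJ} obtain order $1/2$ in total variation for bounded measurable drifts on finite time intervals. High-accuracy samplers on manifolds include a proximal sampler built on heat kernel oracles \cite{GBM} and the geodesic walk Metropolis algorithm, which Jiang \cite{Jiang} analyzes for Lipschitz gradients under bounds on the curvature tensor and its derivative.

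Our proofs borrow several ideas. Invariance of the Liouville measure underlies geodesic Monte Carlo and geodesic walks \cite{BG,MS}. Eberle and L\"orler \cite{EL} use lower Ricci bounds for exact kinetic dynamics on manifolds. Testing the bias against a Poisson equation is standard \cite{MST,BLST}. The combination of a G\aa rding inequality with Aubin--Nitsche duality is Schatz's argument for finite elements \cite{Schatz}, and the passage from resolvents to semigroups is also classical there \cite{Thomee}. Cachia and Zagrebnov \cite{CZ} use numerical ranges to approximate semigroups in operator norm. Lebeau and Michel \cite{LM} compare the ball walk on a fixed manifold with the Laplacian, and \cite{XZ} compares geodesic steps with the heat kernel through its short-time expansion. Random integration times as a remedy for resonance go back to Mackenzie \cite{Mackenzie}; see also \cite{BS}. One of our examples uses metrics constructed by Pan \cite{Pan}.

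\section{Preliminaries}
\subsection{Riemannian geometry}
A \emph{closed} manifold is smooth, compact, connected and without boundary. We write $\langle\cdot,\cdot\rangle$ for the metric, $|\cdot|$ for the pointwise (Hilbert--Schmidt) norm, $dx$ for the volume and $\Delta\le0$ for the Laplace--Beltrami operator. The geodesic with initial data $(x,v)$ is $\gamma(s)=\Exp_x(sv)$. A Lipschitz $f$ is differentiable almost everywhere, and we set $\grad f=0$ at the remaining points.

\begin{theorem}[Liouville]\label{liouville}
Give $x$ the measure $dx$, and give $v\in T_xM$ a rotation invariant law that does not depend on $x$. The resulting measure on $TM$ is preserved by the maps $(x,v)\mapsto(\gamma(s),\pm\dot\gamma(s))$ for every $s$.
\end{theorem}

\begin{definition}[Regularity classes]
The gradient of $f$ is \emph{$(\theta,L)$-H\"older}, $0<\theta\le1$, if $|(f\circ\gamma)'(t)-(f\circ\gamma)'(0)|\le L|t|^\theta$ along every unit speed geodesic. The function $f$ is \emph{$L$-semiconcave} if $f(\gamma(t))-Lt^2/2$ is concave along every unit speed geodesic, and \emph{$L$-semiconvex} if $-f$ is $L$-semiconcave.
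\end{definition}
The squared distance on a closed manifold is semiconcave \cite{CMS}.

\begin{definition}[Geodesic modulus]
With $x\sim\nu$ and $v$ standard Gaussian in $T_xM$,
\[
\omega(\eps)^2=\sup_{0\le s\le3\sqrt\eps}\E\big|\langle\grad f(\gamma(s)),\dot\gamma(s)\rangle-\langle\grad f(x),v\rangle\big|^2 .
\]
\end{definition}

\subsection{Stochastic differential equations}
Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of the complex space $L^2(\nu)$. The Langevin diffusion has generator $-A$, where
\[
Aw=-\Delta w+\langle\grad f,\grad w\rangle .
\]
For Lipschitz $f$, the operator $A$ is self-adjoint on $L^2(\nu)$ with domain $W^{2,2}(M)$, and $(Aw,w)=\|\grad w\|^2$. A density $r$ relative to $\nu$ evolves into $e^{-tA}r$ at time $t$.

\subsection{Distributions on manifold}
For $r=d\rho/d\nu$, the KL, chi-squared and $2$-R\'enyi divergences are
\[
H(\rho|\nu)=\int r\log r\,d\nu,\qquad\chi^2(\rho|\nu)=\|r-1\|^2,\qquad R(\rho|\nu)=\log\|r\|^2 .
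\]
They satisfy $H\le R\le\chi^2$.

\begin{definition}[Log-Sobolev inequality]
We say that $\nu$ satisfies LSI with constant $\alpha>0$ if $\int w^2\log w^2\,d\nu\le\frac2\alpha\|\grad w\|^2$ for all smooth real $w$ with $\|w\|=1$. We do not require $\alpha$ to be the best constant.
\end{definition}

We use four standard consequences of LSI \cite{BGL,OV,Gozlan}. First, $A\ge\alpha$ on functions of mean zero. Second, Herbst's bound $\E_\nu e^{t(w-\E_\nu w)}\le e^{t^2/(2\alpha)}$ holds for $1$-Lipschitz $w$. Third, Talagrand's inequality $W_2(\rho,\nu)^2\le\frac2\alpha H(\rho|\nu)$ holds. Fourth, $e^{-tA}$ is a contraction from $L^p(\nu)$ to $L^2(\nu)$ for $p=1+e^{-2\alpha t}$. Interpolating $L^p$ between $L^1$ and $L^2$, we get for probability densities $r$
\begin{equation}\label{hyper}
\|e^{-tA}r\|\le\|r\|^{1-\tanh(\alpha t)} .
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{Technical Overview}
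\paragraph{The geodesic flow in place of densities.}
We never differentiate the law of an iterate. A step of GLA is the geodesic flow with a tilted Gaussian velocity. By Liouville's theorem, $\dot\gamma(s)$ is again Gaussian given $\gamma(s)$ under the untilted measure. So the derivative of $f$ along the geodesic has size $G$ rather than $G\sqrt n$. Time reversal makes the first-order effect of $f$ antisymmetric, which yields a G\aa rding inequality for the transition operator $P$. No curvature is used here.

\paragraph{Duality in place of smoothness.}
To compare $P$ with $I-\eps A$, we put two derivatives on a test function and a finite difference on the density. The G\aa rding inequality controls the finite difference. Bochner's formula controls the two derivatives, and this is where the Ricci bound enters. Together they show that $P^k$ is close to $e^{-k\eps A}$ in operator norm. Hypercontractivity then passes to the chain in blocks of steps.

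\subsection{Convergence Analysis}
\begin{assumption}\label{ass1}
$M$ is closed, $n\ge2$, and $\Ric\ge-K$ with $K\ge0$.
\end{assumption}
\begin{assumption}\label{ass2}
$f$ is $G$-Lipschitz, and $\nu=e^{-f}$ satisfies LSI with constant $\alpha$.
\end{assumption}
By compactness, suitable $K$ and $\alpha$ exist for every Lipschitz $f$. We analyze a slightly more general iteration than \eqref{GLA}:
\begin{equation}\label{GLA2}
x_{k+1}=\Exp_{x_k}\big(-\eps_kV_k+\sqrt{2\eps_k}\,\xi_k\big).
\end{equation}
\begin{assumption}\label{ass3}
Given the past, $V_k$, $\eps_k$ and $\xi_k$ are independent. The vector $V_k\in T_{x_k}M$ has a law depending only on $x_k$, has mean $\grad f(x_k)$, and satisfies $|V_k|\le G$. Either $\eps_k=\eps$ (constant steps), and we put $n_*=n$, or $\eps_k$ is uniform on $[0,2\eps]$ (random steps), and we put $n_*=1$.
\end{assumption}
These assumptions are in force from now on. Let $P$ be the transition operator of \eqref{GLA2}. Its adjoint $P^*$ in $L^2(\nu)$ propagates densities relative to $\nu$. Put
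\[
\Lambda=K+G^2,\qquad\kappa=1+\Lambda/\alpha,\qquad\cB=n_*\kappa\big(\eps\,\omega(\eps)^2+\eps^2G^4\big).
\]
We write $c_0\le1$ for a small absolute constant that is chosen last, so that no other constant depends on it. The first step is a comparison with the continuous time dynamics.

\begin{proposition}\label{prop:operator}
Suppose $nn_*\eps G^2\le c_0$. For $k\ge1$ let $\theta_k=\sqrt{n_*/k}\,(1+\Lambda k\eps)$. If $\theta_k\le c$, then
\[
\|P^k-e^{-k\eps A}\|_{L^2(\nu)\to L^2(\nu)}\le C\theta_k .
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{step}
\eps\le\frac{c_0}{n_*}\min\Big\{\frac1{nG^2},\frac1{\alpha\kappa^2}\Big\}.
\end{equation}
Then the chain has a unique stationary law $\nu_\eps$ with square integrable density, and $\chi^2(\nu_\eps|\nu)\le C\cB$. For every $\rho_0$ with $R_0=R(\rho_0|\nu)<\infty$ and every $k\ge0$,
\begin{align}
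\chi^2(\rho_k|\nu)&\le Ce^{-\alpha k\eps}\chi^2(\rho_0|\nu)+C\cB,\label{chi}\\
H(\rho_k|\nu)\le R(\rho_k|\nu)&\le Ce^{-\alpha\eps(k-Cn_*R_0)/2}R_0+C\cB.\label{renyi}
\end{align}
If $\rho_0$ is uniform, the first term in \eqref{renyi} is at most $CG^2\alpha^{-1}e^{-\alpha k\eps/2}$.
\end{theorem}

The algorithm and the condition \eqref{step} are the same in all the following cases.

\begin{corollary}\label{cor:rates}
Under \eqref{step}, $\cB$ is at most $Cn_*\kappa$ times:
\begin{enumerate}
\item[(a)] $\eps G^2$, always;
\item[(b)] $L^2(n\eps)^{1+\theta}+\eps^2G^4$, if the gradient is $(\theta,L)$-H\"older;
\item[(c)] $\eps^{3/2}G(nL+G^2)$, if $f$ is $L$-semiconcave or $L$-semiconvex;
\item[(d)] $\eps^2(\|\Hess f\|^2+\|\Delta f\|^2+G^4)$, if $f\in W^{2,2}$;
\item[(e)] $\eps^2(nL^2+\Lambda G^2)$, if the gradient is $L$-Lipschitz and also $\Ric\le K$.
\end{enumerate}
\end{corollary}

The bound \eqref{old} allows any start with finite KL divergence. To cover this case, let $r_M>0$ be such that every $\Exp_x$ is injective, with Jacobian at least $2^{-n}$, on the closed ball of radius $r_M$.

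\begin{corollary}\label{cor:start}
Use constant steps satisfying \eqref{step} and $9n\eps\le r_M^2$. Put $R_*=1+\max f+\frac n2\log\frac1\eps$. Then for every $\rho_0$ and $k$,
\[
H(\rho_k|\nu)\le2^{-k}H(\rho_0|\nu)+Ce^{-\alpha\eps(k-CnR_*)/2}R_*+C\cB .
\]
\end{corollary}

\begin{proposition}
Under \eqref{step}, $W_2(\rho_k,\nu)^2\le\frac C\alpha\big(e^{-\alpha\eps(k-Cn_*R_0)/2}R_0+\cB\big)$.
\end{proposition}
\begin{proof}
Combine \eqref{renyi} with Talagrand's inequality.
\end{proof}

\subsection{Exact Bias and Lower Bounds}
Let $\psi(a)=1-a/(e^a-1)$, with $\psi(0)=0$, and let $\|\cdot\|_2$ be the norm of $L^2(dx)$.

\begin{theorem}\label{thm:exact}
Fix $M$, a Lipschitz $f$ and the law of the gradient estimates. Use constant steps and let $\eps\to0$. If $f\in W^{2,2}$, then $H(\nu_\eps|\nu)=O(\eps^2)$. If $f\notin W^{2,2}$, then $H(\nu_\eps|\nu)/\eps^2\to\infty$, and with $g_\eps=\psi(-\eps\Delta)\nu$,
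\[
\|\nu_\eps-\nu+g_\eps\|_2=o(\|g_\eps\|_2),\qquad
H(\nu_\eps|\nu)\sim\frac12\int_M\frac{g_\eps^2}{\nu}\,dx\asymp\|\nu-e^{\eps\Delta}\nu\|_2^2 .
\]
The implied constants may depend on the fixed data.
\end{theorem}

Thus for $1<s<2$ the bias is $O(\eps^s)$ exactly when $\|\nu-e^{\eps\Delta}\nu\|_2=O(\eps^{s/2})$, that is, when $\nu$ lies in the Besov space $B^s_{2,\infty}(M)$.

The exponents in Corollary \ref{cor:rates}(b) for $\theta<1$ and in (c) are attained on the flat torus $(\mathbb R/2\pi\mathbb Z)^n$. The density $\nu\propto2+\sum_{i\ge1}2^{-i(1+\theta)}\cos(2^ix_1)$ has a $C^{1,\theta}$ potential and, by Parseval's identity, bias $\asymp\eps^{1+\theta}$. For the Gaussian $\nu\propto e^{-d(\cdot,0)^2/2}$, two integrations by parts show that the Fourier coefficient at $(j,0,\dots,0)$ has size $\asymp j^{-2}$ for large $j$. Together with (c), this gives bias $\asymp\eps^{3/2}$.

Finally, neither the factor $n$ for constant steps nor a delay proportional to $R_0$ can be dropped from Theorem \ref{thm:main}.

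\begin{proposition}\label{prop:lower}
Consider the algorithm \eqref{GLA}.
\begin{enumerate}
\item[(i)] For every large $n$ and every $\eps>0$, there are a round $n$-sphere and a smooth nonconstant $f$ satisfying the hypotheses of Theorem \ref{thm:main} with $\kappa\le2$, such that $H(\nu_\eps|\nu)\ge cn\eps G^2$.
\item[(ii)] In some fixed dimension, there are closed manifolds with $\Ric\ge1$, uniform $\nu$ (so that $\alpha=1$), and starts with $H(\rho_0|\nu)=R_0$ arbitrarily large, such that $H(\rho_k|\nu)\ge R_0/5$ for all $\eps>0$ and all $k\le cR_0$.
\end{enumerate}
\end{proposition}

By (ii), a bound of the form \eqref{old} for all starts must involve more geometry than $n$, $K$ and $\alpha$. This is why $r_M$ appears in Corollary \ref{cor:start}.

\section{Conclusion}
A log-Sobolev inequality, a lower Ricci bound and a Lipschitz potential suffice for fast convergence of GLA. Below $W^{2,2}$, the leading term of the bias is an explicit spectral filter applied to the target. We do not claim that the threshold \eqref{step} or the powers of $\kappa$ are optimal. Our bounds depend on $G$ even when the gradient is $L$-Lipschitz. For exact gradients one may then take $G=L\operatorname{diam}M$, but if $G^2\gg L$, the algorithms of \cite{LE,GV} with exact Brownian increments may be guaranteed larger steps. Retractions in place of the exponential map are not treated here.

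\begin{thebibliography}{99}\small
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BJ} O. Bencheikh, B. Jourdain. Convergence in total variation of the Euler--Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. \emph{SIAM J. Numer. Anal.}, 2022.
\bibitem{BGV} N. Berline, E. Getzler, M. Vergne. \emph{Heat Kernels and Dirac Operators}. Springer, 1992.
\bibitem{BLST} K. Bharath, A. Lewis, A. Sharma, M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. arXiv:2312.14882.
\bibitem{BS} N. Bou-Rabee, J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.}, 2017.
\bibitem{BG} S. Byrne, M. Girolami. Geodesic Monte Carlo on embedded manifolds. \emph{Scand. J. Stat.}, 2013.
\bibitem{CZ} V. Cachia, V. Zagrebnov. Operator-norm approximation of semigroups by quasi-sectorial contractions. \emph{J. Funct. Anal.}, 2001.
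\bibitem{CZS} X. Cheng, J. Zhang, S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. \emph{NeurIPS}, 2022. arXiv:2402.10357.
\bibitem{CMS} D. Cordero-Erausquin, R. McCann, M. Schmuckenschl\"ager. A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. \emph{Invent. Math.}, 2001.
\bibitem{DMM} A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{JMLR}, 2019.
\bibitem{EL} A. Eberle, F. L\"orler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. Preprint, 2024.
\bibitem{FH} L. Fruehwirth, A. Habring. Ergodicity of Langevin dynamics and its discretizations for non-smooth potentials. arXiv:2411.12051.
\bibitem{GV} K. Gatmiry, S. Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818.
\bibitem{Gozlan} N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. \emph{Ann. Probab.}, 2009.
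\bibitem{GBM} Y. Guan, K. Balasubramanian, S. Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. Preprint, 2025.
\bibitem{Jiang} M. Jiang. Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045.
\bibitem{LM} G. Lebeau, L. Michel. Semi-classical analysis of a random walk on a manifold. \emph{Ann. Probab.}, 2010.
\bibitem{Lehec} J. Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. arXiv:2101.10695.
\bibitem{LE} M. B. Li, M. A. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. arXiv:2010.11176.
\bibitem{LMS} I. Lytras, N. Makras, S. Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.
\bibitem{Mackenzie} P. B. Mackenzie. An improved hybrid Monte Carlo method. \emph{Phys. Lett. B}, 1989.
\bibitem{MS} O. Mangoubi, A. Smith. Rapid mixing of geodesic walks on manifolds with positive curvature. \emph{Ann. Appl. Probab.}, 2018.
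\bibitem{MST} J. Mattingly, A. Stuart, M. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer. Anal.}, 2010.
\bibitem{MFWB} W. Mou, N. Flammarion, M. Wainwright, P. Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. arXiv:1907.11331.
\bibitem{OV} F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
\bibitem{Pan} J. Pan. The Grushin hemisphere as a Ricci limit space with curvature $\ge1$. arXiv:2211.02747.
\bibitem{Pearcy} C. Pearcy. An elementary proof of the power inequality for the numerical radius. \emph{Michigan Math. J.}, 1966.
\bibitem{PW} F. Pedrotti, P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
\bibitem{Schatz} A. H. Schatz. An observation concerning Ritz--Galerkin methods with indefinite bilinear forms. \emph{Math. Comp.}, 1974.
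\bibitem{Thomee} V. Thom\'ee. \emph{Galerkin Finite Element Methods for Parabolic Problems}. Springer, 2006.
\bibitem{VW} S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\bibitem{WLP} X. Wang, Q. Lei, I. Panageas. Fast convergence of Langevin dynamics on manifold: geodesics meet log-Sobolev. arXiv:2010.05263.
\bibitem{XZ} X. Xu, Z. Zhang, Y. Nakahira, G. Qu, Y. Chi. Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499.
\bibitem{ZS} Z. Zhan, M. Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler--Maruyama scheme. arXiv:2603.03626.
\end{thebibliography}

\appendix

\section{More background}\label{app:background}
\subsection{Calculus on manifold}
For $w\in W^{2,2}$ put $[w]^2=\|Aw\|^2+\Lambda\|\grad w\|^2$.

\begin{lemma}\label{lem:bochner}
$\|\Hess w\|^2+\|\Delta w\|^2\le C[w]^2$.
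\end{lemma}
\begin{proof}
We may take $w$ real and smooth. By Bochner's formula, the vector field $\nabla_{\grad w}\grad w-\Delta w\grad w$ has divergence $|\Hess w|^2-(\Delta w)^2+\Ric(\grad w,\grad w)$. Integrating against the Lipschitz weight $e^{-f}$ gives
\begin{equation}\label{bochner}
\Big|\,\|\Hess w\|^2-\|\Delta w\|^2+\int\Ric(\grad w,\grad w)\,d\nu\Big|\le G\|\grad w\|\big(\|\Hess w\|+\|\Delta w\|\big).
\end{equation}
Now use $\Ric\ge-K$, the bound $\|\Delta w\|\le\|Aw\|+G\|\grad w\|$, and Young's inequality.
\end{proof}

\subsection{Heat kernel and operator facts}
We use the Minakshisundaram--Pleijel expansion \cite[Theorem 2.30]{BGV} of the kernel $p_t$ of $e^{t\Delta}$. There is a finite sum $\Phi_t=\sum_it^i\Phi^{(i)}$ of smooth functions on $M\times M$, supported near the diagonal, with $\Phi^{(0)}=1+O(d^2)$, such that
\begin{equation}\label{heat}
p_t(x,z)=(4\pi t)^{-n/2}e^{-d(x,z)^2/(4t)}\Phi_t(x,z)+O(t^2),\qquad0<t\le1 .
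\end{equation}
The $x$-gradient and the first two $t$-derivatives of the remainder are also $O(t^2)$. The constants depend on $M$, and we need \eqref{heat} only for Theorem \ref{thm:exact}.

For a bounded operator $T$ on a complex Hilbert space, every boundary point of the spectrum is an approximate eigenvalue. Berger's inequality \cite{Pearcy} gives $\|T^j\|\le2\sup_{\|u\|=1}|(Tu,u)|^j$.

\section{GLA in terms of the geodesic flow}
In this appendix and the next, $nn_*\eps G^2\le c_0\le1$.

Let $m$ be the following measure on quadruples $(x,v,V,h)$. The point $x$ has the measure $dx$. Given $x$, the other three variables are independent: $v$ is standard Gaussian in $T_xM$, $V$ is the gradient estimate at $x$, and $h$ has the law of $\sqrt{2\eps_k}$. Thus $h\le2\sqrt\eps$ and $\E h^2=2\eps$. We write $\E_x$ for expectation given $x$, and $\|\cdot\|_m$ for the norm of $L^2(m)$. For a function $w$ on $M$ let $w_s=w(\gamma(s))$, and put
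\[
a_s=\langle\grad f(\gamma(s)),\dot\gamma(s)\rangle,\qquad a_*=\langle V,v\rangle,\qquad Z=\exp\big(-\tfrac h2a_*-\tfrac{h^2}8|V|^2\big).
\]
By Theorem \ref{liouville} and Fubini's theorem, $f_t-f_s=\int_s^ta_r\,dr$ almost everywhere. Averaging $a_*$ over $V$ gives $a_0$. In an integrand that does not contain $V$, Theorem \ref{liouville} lets us shift or reverse time, conditionally on $h$.

The tangent step in \eqref{GLA2} is $h(\xi-hV/2)$, and $Z$ is the density of $\xi-hV/2$ relative to the standard Gaussian. Hence
\begin{equation}\label{P}
Pw(x)=\E_x[w_hZ].
\end{equation}

Large velocities are handled by the weight $\varpi=e^{|v|^2/(8n)}$, which is constant along the flow. Since $n\eps G^2\le1$, for each fixed $p$ and all $s,t\in[0,3\sqrt\eps]$,
\begin{equation}\label{weight}
|v|^2\le8n\varpi,\qquad e^{p\sqrt\eps G(1+|v|)}\le C_p\varpi,\qquad e^{-f_t}\le C\varpi e^{-f_s}.
\end{equation}
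Multiplying the standard Gaussian law by $\varpi^2$ gives $\sigma^n\mathcal N(0,\sigma^2I)$, where $\sigma^2=(1-\frac1{2n})^{-1}\le\frac43$ and $\sigma^n\le2$. So a factor $\varpi^2$ can be removed by replacing $v$ with $\sigma v$. This turns $w_s$ into $w_{\sigma s}$ and $a_s$ into $\sigma a_{\sigma s}$. We call this \emph{rescaling}.

For example, for $w\ge0$ we get $\int Pw\,d\nu\le C\int w_he^{-f_h}\varpi^2dm\le C\int w\,d\nu$. Therefore
\begin{equation}\label{bounded}
P^*1\le C,
\end{equation}
and $P$ is bounded on $L^2(\nu)$ by Jensen's inequality.

Define $U\ge0$ by
\[
U^2=\sqrt\eps\int_0^{2\sqrt\eps}a_t^2\,dt+\eps a_*^2+\eps G^2 .
\]
For $0\le s\le h$ we have $|f_s-f_0|+h|a_*|\le CU$ and $h^2|V|^2\le4\min\{U,U^2\}$. Also $U\le C\sqrt\eps G(1+|v|)$. By \eqref{weight}, for $\vartheta\in\{\frac12,1\}$,
\begin{align}
|Ze^{\vartheta(f_s-f_0)}-1|+|e^{(f_0-f_s)/2}-1|&\le CU\varpi^{1/2},\label{exp1}\\
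\big|Ze^{\vartheta(f_s-f_0)}-1-\vartheta(f_s-f_0)+\tfrac h2a_*\big|&\le CU^2\varpi^{1/2}.\label{exp2}
\end{align}

To $u\in L^2(\nu)$ we attach $\phi=ue^{-f/2}$, so that $\|\phi_s\|_m=\|u\|$, and the quantities
\[
\cE_\pm=\|\phi_h\pm\phi_0\|_m^2,\qquad N=\sup_{0\le s\le3\sqrt\eps}\|\phi_s-\phi_0\|_m,\qquad\beta^2=\eps G^2\big(\|u\|^2+nN^2\big).
\]
The \emph{energy} of $u$ is $\cE(u)=\cE_-+\eps G^2\|u\|^2$.

\begin{lemma}\label{lem:moments}
For $s,t\in[0,3\sqrt\eps]$ and $1\le p\le4$ we have $\int(|a_s|^p+|a_*|^p)e^{-f_t}\varpi\,dm\le CG^p$. For $r,s,t\in[0,2\sqrt\eps]$,
\[
\int U^4e^{-f_t}\varpi\,dm\le C\eps^2G^4,\quad
\int|a_r-a_s|^2e^{-f_t}dm\le C\omega(\eps)^2,\quad
\int|\phi_r|^2U^2\varpi\,dm\le C\beta^2 .
\]
\end{lemma}
The integrands do not involve $h$, so the bounds also hold when one of the times equals $h$.
\begin{proof}
For the first bound, replace $e^{-f_t}$ by $C\varpi e^{-f_s}$, shift time $s$ to $0$ and rescale. Given $x$, the variable $a_0$ is centered Gaussian with variance at most $G^2$. For $a_*$ use $e^{-f_0}$ and condition on $(x,V)$. The second bound follows from the first by Jensen's inequality. For the third, let $s\le r$, replace $e^{-f_t}$ by $C\varpi^2e^{-f_s}$, shift and rescale, noting that $\sigma(r-s)\le3\sqrt\eps$. For the fourth, shifting and rescaling give
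\[
\int|\phi_r|^2a_s^2\varpi\,dm\le2\int|\phi_s|^2a_s^2\varpi^2dm+16nG^2\int|\phi_r-\phi_s|^2\varpi^2dm\le CG^2(\|u\|^2+nN^2).
\]
The same holds for $a_*$, on comparing $\phi_r$ with $\phi_0$. Now integrate over $s$.
\end{proof}

A geodesic may return to its starting point after exactly one step. The next lemma limits the effect of such resonances.

\begin{lemma}\label{lem:resonance}
We have $N^2\le Cn_*\cE_-$ and $\|u\|^2\le Cn_*\cE_+$. Consequently
\begin{equation}\label{beta}
\beta^2\le\eps G^2\|u\|^2+Cc_0\cE_-\le C\cE(u),\qquad\beta^2\le Cc_0\cE_+ .
\end{equation}
\end{lemma}
\begin{proof}
The unit speed geodesic flow acts as a strongly continuous unitary group on $L^2$ of the unit tangent bundle. Let $\mu$ be the spectral measure of $\phi$ for this group. It has mass $\|u\|^2$. With $\ell=h|v|$,
\[
\cE_\pm=2\int\E[1\pm\cos(\lambda\ell)]\,\mu(d\lambda),\qquad N^2\le\int\min\{4,9n\eps\lambda^2\}\,\mu(d\lambda).
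\]

Let $T=\ell\sqrt{n_*/(n\eps)}$. We claim that $T$ has variance at most $2$ and density at most $C$. For constant steps $T=\sqrt2|v|$, and the chi distribution has variance at most $1$ and a density bounded uniformly in $n$. For random steps $T=2\sqrt\eta\,|v|/\sqrt n$ with $\eta$ uniform on $[0,1]$. Then $\E T^2=2$, and the density is at most $\E[\sqrt n/|v|]\le C$, because $n\ge2$.

So $T$ lies in a fixed interval of length $6$ with probability at least $3/4$. Let $t\ne0$, and let $\delta>0$ be small. The points $y$ of that interval with $\operatorname{dist}(ty,\pi\mathbb Z)\le\delta\min\{1,|t|\}$ have total length at most $C\delta$. Taking $\delta$ to be a small absolute constant gives $\E[1-|\cos(tT)|]\ge c\min\{1,t^2\}$. Hence
\[
\E[1\pm\cos(\lambda\ell)]\ge\frac c{n_*}\min\{1,n\eps\lambda^2\}.
\]
This proves the first claim. It also proves the second, since $\E[1+\cos(\lambda\ell)]\ge2-n\eps\lambda^2\ge1$ when $n\eps\lambda^2\le1$. For \eqref{beta}, use $nn_*\eps G^2\le c_0$ and $N\le2\|u\|$.
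\end{proof}

\section{Missing proofs of Section \ref{sec:main}}
\subsection{Proof of Proposition \ref{prop:operator}}

\begin{lemma}[Stability]\label{lem:range}
For $\|u\|=1$ there is a real $q\in[-1+c/n_*,1]$ with
\begin{equation}\label{range}
|(Pu,u)-q|\le\tfrac1{10}(1-|q|)+C\eps G^2 .
\end{equation}
Moreover, for all $u\in L^2(\nu)$,
\begin{equation}\label{garding}
\cE(u)\le3\re(u-P^*u,u)+C\eps G^2\|u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\|u\|=1$ and $q=\int\phi_h\bar\phi_0\,dm$. Time reversal shows that $q$ is real, so $\cE_\pm=2(1\pm q)$. The range of $q$ follows from Lemma \ref{lem:resonance}. By \eqref{P}, $(Pu,u)=\int\phi_h\bar\phi_0Ze^{(f_h-f_0)/2}dm$. Then \eqref{exp2} and Lemma \ref{lem:moments} give
\[
(Pu,u)-q=\tfrac12I_1-\tfrac12I_2+O(\beta^2),\qquad I_1=\int\phi_h\bar\phi_0(f_h-f_0)\,dm,\quad I_2=\int\phi_h\bar\phi_0\,ha_*\,dm .
\]
Time reversal gives $I_1=-\bar I_1$. Also $\E_x[ha_*]=0$. So for either sign,
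\[
I_1=i\im\int(\phi_h\pm\phi_0)\bar\phi_0(f_h-f_0)\,dm,\qquad I_2=\int(\phi_h\pm\phi_0)\bar\phi_0\,ha_*\,dm .
\]
Both are at most $C\beta\sqrt{\cE_\pm}$ in modulus. Hence $|(Pu,u)-q|\le\frac1{40}\cE_\pm+C\beta^2$. For small $c_0$, \eqref{beta} yields
\[
|(Pu,u)-q|\le\tfrac1{20}\cE_-+C\eps G^2,\qquad|(Pu,u)-q|\le\tfrac1{20}\cE_+ .
\]
These two bounds give \eqref{range}. The first also gives $\re(u-P^*u,u)\ge\frac9{20}\cE_--C\eps G^2$, and \eqref{garding} follows.
\end{proof}

\begin{lemma}[Consistency]\label{lem:consistency}
For $u\in L^2(\nu)$ and $w\in W^{2,2}$,
\[
|((P-I+\eps A)w,u)|\le C\eps\sqrt{n_*\cE(u)}\,[w].
\]
\end{lemma}
\begin{proof}
By density we may take $w$ smooth. Put $D_s=\Hess w(\dot\gamma(s),\dot\gamma(s))$. Theorem \ref{liouville}, the Gaussian fourth moment formula and Lemma \ref{lem:bochner} give
\begin{equation}\label{D}
\|D_se^{-f_s/2}\|_m^2=2\|\Hess w\|^2+\|\Delta w\|^2\le C[w]^2 .
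\end{equation}
Insert $w_h=w_0+h\langle\grad w,v\rangle+\int_0^h(h-s)D_s\,ds$ into \eqref{P}. Since $\E_xZ=1$, $\E_x[hvZ]=-\eps\grad f$ and $\E_xD_0=\Delta w$, we obtain
\[
(P-I+\eps A)w=\E_x\int_0^h(h-s)(ZD_s-D_0)\,ds .
\]
Integrate against $\bar ue^{-f}$, and shift time by $s$ in the term containing $D_0$. This gives
\begin{equation}\label{identity}
((P-I+\eps A)w,u)=\int\!\!\int_0^h(h-s)\big(\bar\phi_0Ze^{(f_s-f_0)/2}-\bar\phi_s\big)D_se^{-f_s/2}\,ds\,dm .
\end{equation}
Fix $h$ and $s$. By \eqref{exp1} and Lemma \ref{lem:moments}, the bracket has $L^2$ norm at most $N+C\beta$. By Lemma \ref{lem:resonance}, this is at most $C\sqrt{n_*\cE(u)}$. Cauchy--Schwarz and \eqref{D} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:operator}]
Let $\mathcal D=\{z\in\mathbb C:|\re z|+|\im z|\ge1+1/k\}$. We show that $\mathcal D$ avoids the spectrum of $P^*$ and that
\begin{equation}\label{resolvent}
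\|(z-P^*)^{-1}-(z-e^{-\eps A})^{-1}\|\le Ck\theta_k\qquad(z\in\mathcal D).
\end{equation}
We may assume $\theta_k\le1$, so $k\theta_k\ge k\theta_k^2\ge n_*\ge1$. Write $\zeta=z-1$. Let $\delta\le1$ be a small absolute constant, to be fixed in Case 1.

\emph{Case 1: $|\zeta|\le\delta/n_*$.} Here $\re\zeta+|\im\zeta|\ge1/k$. So $|\zeta|\ge1/(\sqrt2k)$ and $|\arg\zeta|\le3\pi/4$, and therefore
\begin{equation}\label{sector}
|\zeta+a|\ge\max\{|\zeta|,a\}/\sqrt2\qquad(a\ge0).
\end{equation}
Given $u\in L^2(\nu)$, put
\[
y=(z-P^*)u,\quad\tilde u=u-(\zeta+\eps A)^{-1}y,\quad w=(\bar\zeta+\eps A)^{-1}\tilde u,\quad S=\|\tilde u\|+\|y\|/|\zeta| .
\]
By \eqref{sector}, $\|u\|\le\sqrt2S$ and $\eps^2[w]^2\le2(1+\eps\Lambda/|\zeta|)\|\tilde u\|^2$. Since $u-P^*u=y-\zeta u$, inequality \eqref{garding} gives $\cE(u)\le C(|\zeta|+\eps\Lambda)S^2$. Next,
\[
\|\tilde u\|^2=(u,(\bar\zeta+\eps A)w)-(y,w)=(u,(P-I+\eps A)w).
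\]
Lemma \ref{lem:consistency} now yields
\[
\|\tilde u\|\le C\tau S,\qquad\tau:=\sqrt{n_*/|\zeta|}\,(|\zeta|+\eps\Lambda)\le\sqrt\delta+2\theta_k .
\]
Choose $\delta$ and the bound $c$ on $\theta_k$ so that $C\tau\le1/2$. Then
\[
\|\tilde u\|\le C\tau\|y\|/|\zeta|=C\sqrt{n_*}\big(|\zeta|^{-1/2}+\eps\Lambda|\zeta|^{-3/2}\big)\|y\|\le Ck\theta_k\|y\| .
\]
In particular $z-P^*$ is bounded below. Finally, by \eqref{sector}, for $a>0$,
\[
\Big|\frac1{z-e^{-a}}-\frac1{\zeta+a}\Big|\le\frac{2(a-1+e^{-a})}{a(1-e^{-a})}\le2 .
\]
So \eqref{resolvent} holds at $z$, provided $z-P^*$ is invertible.

\emph{Case 2: $|\zeta|>\delta/n_*$.} Let $\|u\|=1$ and take $q$ from Lemma \ref{lem:range}. The shape of $\mathcal D$ gives $|z-q|\ge(1-|q|)/\sqrt2$. If $q\le0$, this is at least $c/n_*$. If $q\ge0$, then $|\zeta|\le|z-q|+1-q\le(1+\sqrt2)|z-q|$. In both cases $|z-q|\ge c\delta/n_*$. By \eqref{range}, for small $c_0$,
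\[
\|(z-P^*)u\|\ge|z-(P^*u,u)|\ge\tfrac12|z-q|-C\eps G^2\ge c/n_* .
\]
The same computation gives $\operatorname{dist}(z,[0,1])\ge c/n_*$. So both resolvents have norm at most $Cn_*\le Ck\theta_k$, again provided $z-P^*$ is invertible.

We have shown that $\mathcal D$ contains no approximate eigenvalue of $P^*$, hence no boundary point of its spectrum. Being connected and unbounded, $\mathcal D$ avoids the spectrum. This proves \eqref{resolvent}.

Cauchy's formula on $\partial\mathcal D$ now gives $\|P^{*k}-e^{-k\eps A}\|\le Ck\theta_k\int_{\partial\mathcal D}|z|^k|dz|$. On a side $z=(1+1/k)(\pm(1-t)\pm it)$ with $0\le t\le1$, we have $|z|^k\le e^{1-kt(1-t)}$. So the integral is at most $C/k$. Taking adjoints completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $b=P^*1-1$ and $\Omega=\eps\,\omega(\eps)^2+\eps^2G^4$.

\begin{lemma}[One-step defect]\label{lem:defect}
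For real $u\in L^2(\nu)$ and real $w\in W^{2,2}$,
\[
|(b,u)|\le C\sqrt{\Omega\,\cE(u)},\qquad|(b,w)|\le C\eps\sqrt\Omega\,[w].
\]
\end{lemma}
\begin{proof}
Put $X=(u_h-u_0)e^{-(f_0+f_h)/2}$. Then $(b,u)=\int XZe^{(f_h-f_0)/2}dm$, and $\int X\,dm=0$ by time reversal. Apply \eqref{exp2} and average $a_*$ over $V$:
\[
(b,u)=\int X\Big(\frac12\int_0^h(a_t-a_0)\,dt+O(U^2\varpi^{1/2})\Big)dm .
\]
We have $Xe^{f_0/2}=\phi_h-\phi_0e^{(f_0-f_h)/2}$. By \eqref{exp1} and \eqref{beta}, its norm in $L^2(m)$ is at most $\sqrt{\cE_-}+C\beta\le C\sqrt{\cE(u)}$. By Lemma \ref{lem:moments}, the bracket times $e^{-f_0/2}$ has norm at most $C\sqrt\Omega$. This proves the first bound.

For the second, take $w$ smooth. Since $(Aw,1)=0$, identity \eqref{identity} with $u=1$ reads
\[
(b,w)=\int\!\!\int_0^h(h-s)(Ze^{f_s-f_0}-1)D_se^{-f_s}\,ds\,dm .
\]
After applying \eqref{exp2} and averaging $a_*$ over $V$, the factor $Ze^{f_s-f_0}-1$ becomes
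\[
\Big(s-\frac h2\Big)a_s+\int_0^s(a_t-a_s)\,dt-\frac h2(a_0-a_s)+O(U^2\varpi^{1/2}).
\]
The first term contributes nothing, because $a_sD_s$ is odd in $\dot\gamma(s)$. The other terms times $e^{-f_s/2}$ have norm at most $C\sqrt\Omega$, by Lemma \ref{lem:moments}. Conclude with \eqref{D}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: blocks.} Let $l_0=\lceil C_0n_*\rceil$, with $C_0$ a large absolute constant, and let $l_1=\lceil1/(\alpha\eps)\rceil$. By \eqref{step}, $l_0\le l_1\le2/(\alpha\eps)$. For $l_0\le l\le l_1$,
\[
\theta_l\le C_0^{-1/2}+\Lambda\sqrt{2n_*\eps/\alpha}\le C_0^{-1/2}+\sqrt{2c_0}.
\]
So Proposition \ref{prop:operator} gives
\begin{equation}\label{block}
\|P^{*l}-e^{-l\eps A}\|\le\tfrac1{10}\qquad(l_0\le l\le l_1).
\end{equation}
By \eqref{range} and Berger's inequality, $\|P^{*l}\|\le2(1+C\eps G^2)^l\le C$ for $l\le l_0$. Thus $\|P^{*l}\|\le C$ for all $l\le l_1$.

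The operator $P^*$ preserves $\nu$-means. Let $t=\alpha\eps l_1\in[1,2]$. On functions of mean zero, $P^{*l_1}$ has norm at most $e^{-t}+\frac1{10}\le e^{-t/2}$. Hence
\begin{equation}\label{decay}
\|P^{*k}u\|\le Ce^{-\alpha k\eps/2}\|u\|\qquad\text{whenever }(u,1)=0 .
\end{equation}
The increments of the sequence $P^{*k}1$ are $P^{*k}b$, so the sequence converges to a stationary density $r_*=d\nu_\eps/d\nu$. Uniqueness in $L^2$ also follows from \eqref{decay}.

\emph{Step 2: the bias.} The function $u=r_*-1$ has mean zero and solves $u-P^*u=b$. By \eqref{garding} and Lemma \ref{lem:defect}, $\cE(u)\le C\sqrt{\Omega\cE(u)}+C\eps G^2\|u\|^2$. Hence $\cE(u)\le C\Omega+C\eps G^2\|u\|^2$. Let $w=A^{-1}u$, so that $[w]^2\le\kappa\|u\|^2$. By Lemmas \ref{lem:consistency} and \ref{lem:defect},
\[
\eps\|u\|^2=(u,(P-I+\eps A)w)+(b,w)\le C\eps\sqrt\kappa\,\|u\|\big(\sqrt{n_*\cE(u)}+\sqrt\Omega\big).
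\]
Thus $\|u\|^2\le Cn_*\kappa\,\Omega+Cn_*\kappa\eps G^2\|u\|^2$. Since $n_*\kappa\eps G^2\le n_*\alpha\kappa^2\eps\le c_0$, the last term can be absorbed. We get $\chi^2(\nu_\eps|\nu)\le C\cB$. Applying \eqref{decay} to $d\rho_0/d\nu-r_*$ proves \eqref{chi}.

\emph{Step 3: the log-Sobolev rate.} If $R_0\le2$, then $\chi^2(\rho_0|\nu)\le CR_0$, and \eqref{renyi} follows from \eqref{chi}. Assume $R_0>2$, and let $J=2\lceil R_0/2\rceil\le2R_0$.

For even $j\ge4$ put $l(j)=\max\{l_0,\lceil4/(\alpha\eps j)\rceil\}\le l_1$. Let $r$ be a probability density with $\|r\|^2\le e^j$. Since $j\tanh(4/j)\ge4\tanh1>3$, the bounds \eqref{hyper} and \eqref{block} give
\[
\|P^{*l(j)}r\|\le\big(e^{-3/2}+\tfrac1{10}\big)e^{j/2}\le e^{(j-2)/2}.
\]
Define $k_J=0$ and $k_{j-2}=k_j+l(j)$. Then for $j=J,J-2,\dots,2$ we have $R(\rho_{k_j}|\nu)\le j$ and
\[
k_j\le l_0R_0+\frac2{\alpha\eps}\log\frac Jj,\qquad\text{that is,}\qquad j\le Je^{-\alpha\eps(k_j-l_0R_0)/2}.
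\]
If $k_j\le k<k_{j-2}$, then Step 1 gives
\[
R(\rho_k|\nu)\le j+C\le C(j-2)\le CR_0e^{-\alpha\eps(k-l_0R_0)/2}.
\]
If $k\ge k_2$, apply \eqref{chi} from time $k_2$:
\[
R(\rho_k|\nu)\le Ce^{-\alpha\eps(k-k_2)/2}+C\cB\le CR_0e^{-\alpha\eps(k-l_0R_0)/2}+C\cB .
\]
This proves \eqref{renyi}.

For uniform $\rho_0$, Herbst's bound and Jensen's inequality give $R_0=\log\big(\E_\nu e^{2f}/(\E_\nu e^f)^2\big)\le2G^2/\alpha$. Then $\alpha\eps n_*R_0\le2c_0$, which proves the last claim.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:rates} and \ref{cor:start}}
\begin{proof}[Proof of Corollary \ref{cor:rates}]
We must bound $Q_s=\int|a_s-a_0|^2e^{-f_0}dm$ for $0\le s\le3\sqrt\eps$.

(a) Lemma \ref{lem:moments} gives $Q_s\le CG^2$. Also $\eps G^2\le1$.

(b) Here $|a_s-a_0|\le Ls^\theta|v|^{1+\theta}$, so $Q_s\le CL^2\eps^\theta n^{1+\theta}$.

(c) In the semiconcave case, $a_s-a_0\le Ls|v|^2$ almost everywhere. Let $X=a_s|a_s|-a_0|a_0|$. Then
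\[
|a_s-a_0|^2\le2|X|=4X_+-2X,\qquad X_+\le Ls|v|^2(|a_s|+|a_0|).
\]
By Cauchy--Schwarz and Lemma \ref{lem:moments}, $\int X_+e^{-f_0}dm\le CsnLG$. By oddness, $\int a_t|a_t|e^{-f_t}dm=0$ for every $t$. Hence
\[
\Big|\int Xe^{-f_0}dm\Big|=\Big|\int a_s|a_s|(e^{-f_0}-e^{-f_s})\,dm\Big|\le\int_0^s\!\!\int a_s^2|a_t|(e^{-f_0}+e^{-f_s})\,dm\,dt\le CsG^3 .
\]
So $Q_s\le C\sqrt\eps\,G(nL+G^2)$. In the semiconvex case use $-X$ in place of $X$.

(d) Approximating $f$ in $W^{2,2}$ by smooth functions shows that $a_s-a_0=\int_0^s\Hess f(\dot\gamma(t),\dot\gamma(t))\,dt$ in $L^2(m)$. Use $e^{-f_0}\le C\varpi^2e^{-f_t}$, shift and rescale. As in \eqref{D}, this gives $Q_s\le C\eps(\|\Hess f\|^2+\|\Delta f\|^2)$.

(e) Here $\|\Hess f\|^2\le nL^2$. Inequality \eqref{bochner} extends to $W^{2,2}$. With $w=f$ and $\Ric\le K$ it gives $\|\Delta f\|^2\le C(nL^2+\Lambda G^2)$. Now use (d).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:start}]
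Write $P=\frac12(P_1+P_2)$, where $P_1$ and $P_2$ are the steps conditioned on $|\xi|$ being below and above its median. The median is at most $\sqrt{2n}$. So under $P_1$ the tangent step has length at most $3\sqrt{n\eps}\le r_M$ and density at most $2(4\pi\eps)^{-n/2}$. Hence $P_1(x,\cdot)$ has density at most $\eps^{-n/2}$ with respect to volume. It follows that $R_*\ge1$ and that $R(\rho P_1|\nu)\le R_*$ for every $\rho$.

By \eqref{bounded}, $\nu P_2\le C\nu$. Data processing then gives
\[
H(\rho P_2|\nu)\le H(\rho P_2|\nu P_2)+C\le H(\rho|\nu)+C .
\]
Splitting according to the first use of $P_1$, we have $P^k=2^{-k}P_2^k+\sum_{j=1}^k2^{-j}P_2^{j-1}P_1P^{k-j}$. By convexity of $H$ and \eqref{renyi},
\[
H(\rho_k|\nu)\le2^{-k}\big(H(\rho_0|\nu)+Ck\big)+C\sum_{j=1}^k2^{-j}\Big(e^{-\alpha\eps(k-j-CnR_*)/2}R_*+\cB\Big).
\]
The claim follows, since $\alpha\eps\le1$ and $e^{1/2}<2$.
\end{proof}

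\subsection{Proof of Theorem \ref{thm:exact}}
In this subsection, constants may depend on $M$, $f$ and $G$, and all functions are real.

\begin{lemma}\label{lem:parametrix}
The operator $\mathcal R_\eps w=Pw-e^{\eps\Delta}w+\eps\langle\grad f,\grad e^{\eps\Delta}w\rangle$ satisfies
\[
\|\mathcal R_\eps w\|_2\le C\eps\|w\|_2,\qquad\|\mathcal R_\eps w\|_2\le C\eps^2\|w\|_{W^{2,2}} .
\]
\end{lemma}
\begin{proof}
We use the following consequence of Theorem \ref{liouville} and Jensen's inequality.
\begin{itemize}
\item[$(*)$] Integrating $w(\Exp_xy)$ against a fixed radial positive measure in $y\in T_xM$ defines an operator on $L^2(dx)$ whose norm is at most the mass of that measure.
\end{itemize}

Let $\Gamma_\eps$ be the density of $\mathcal N(0,2\eps I)$. By \eqref{P}, $Pw(x)=\int w(\Exp_xy)\bar Z(y)\Gamma_\eps(y)\,dy$, where
\[
\bar Z(y)=\E_x\exp\big(-\tfrac12\langle V,y\rangle-\tfrac\eps4|V|^2\big)\le e^{G|y|/2}.
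\]
Fix $r_0>0$ below the injectivity radius. For $|y|\le r_0$, let $1+\mu(y)$ be the product of $\Phi_\eps(x,\Exp_xy)$ and the Jacobian of $\Exp_x$ at $y$.

Call a function of $y$ \emph{admissible} if, uniformly in $x$, it is the sum of an even function of size $O(|y|^2+\eps)$ and a function of size $O((|y|+\sqrt\eps)^3)$. The Jacobian and $\Phi^{(0)}$ are smooth and equal to $1+O(|y|^2)$, so $\mu$ is admissible. Since $\E_xV=\grad f$, so is $\bar Z-1+\frac12\langle\grad f,y\rangle$.

At $z=\Exp_xy$ we have $\grad_xd(x,z)^2=-2y$ and $\grad_x\Phi_\eps(x,z)=O(|y|+\eps)$. Therefore \eqref{heat} gives
\[
\mathcal R_\eps w(x)=\int_{|y|\le r_0}w(\Exp_xy)\,\varrho(y)\Gamma_\eps(y)\,dy+\mathcal R'w(x),
\]
where
\[
\varrho=\bar Z-(1+\mu)\big(1-\tfrac12\langle\grad f,y\rangle\big)+O(\eps|y|+\eps^2)
\]
is admissible. The operator $\mathcal R'$ collects the remainder in \eqref{heat} and the Gaussian tails beyond $r_0$. It has norm $O(\eps^2)$ on $L^\infty$ and, using $(*)$ for the tail of $P$, on $L^2$. The first bound now follows from $(*)$ and $|\varrho|\le C(|y|^2+\eps)$.

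For the second bound take $w$ smooth, and use Taylor's formula:
\[
|w(\Exp_xy)-w(x)-\langle\grad w(x),y\rangle|\le|y|^2\int_0^1|\Hess w|(\Exp_x(sy))\,ds .
\]
Since $\mathcal R_\eps1=0$, we have $\int_{|y|\le r_0}\varrho\,\Gamma_\eps\,dy=O(\eps^2)$. Admissibility gives $\int_{|y|\le r_0}y\varrho\,\Gamma_\eps\,dy=O(\eps^2)$. By $(*)$, the Taylor remainder contributes at most $C\eps^2\|\Hess w\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $L_0^2$ be the subspace of $L^2(dx)$ of functions with integral zero. Put $T_\eps=I-\psi(-\eps\Delta)$ and $\delta_\eps=\nu_\eps-\nu$. Both $\delta_\eps$ and $g_\eps$ lie in $L^2_0$. By Theorem \ref{thm:main}, $\|\nu_\eps\|_2\le C$.

\emph{Step 1: an equation for $\delta_\eps$.} For $\varphi\in L_0^2$ let $w=(I-e^{\eps\Delta})^{-1}\varphi\in L_0^2$. Split $w$ according to the spectrum of $-\Delta$ at the value $1/\eps$. The high part has $L^2$ norm at most $2\|\varphi\|_2$. The low part has $W^{2,2}$ norm at most $C\|\varphi\|_2/\eps$. So $\|\mathcal R_\eps w\|_2\le C\eps\|\varphi\|_2$, by Lemma \ref{lem:parametrix}.

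Define $\mathcal J\varphi=\langle\grad f,\grad(-\Delta)^{-1}\varphi\rangle$. This operator is compact from $L_0^2$ to $L^2$, by Rellich's theorem. Since $\eps e^{\eps\Delta}w=(-\Delta)^{-1}T_\eps\varphi$, the stationarity relation $\int\nu_\eps(Pw-w)\,dx=0$ becomes
\[
\int\nu_\eps(\varphi+\mathcal JT_\eps\varphi)\,dx=O(\eps)\|\varphi\|_2 .
\]
Because $\nu\grad f=-\grad\nu$, integration by parts gives $\int\nu\,\mathcal JT_\eps\varphi\,dx=-\int\nu\,T_\eps\varphi\,dx$. Let $\mathcal J^*$ denote the adjoint of $\mathcal J$, restricted to $L_0^2$. We conclude that
\begin{equation}\label{fredholm}
(I+T_\eps\mathcal J^*)\delta_\eps=-g_\eps+O(\eps)\qquad\text{in }L_0^2 .
\end{equation}

\emph{Step 2: inversion.} Suppose $(I+\mathcal J^*)\delta=0$ with $\delta\in L_0^2$. Testing against $\varphi=-\Delta w$ gives $\int\delta\,Aw\,dx=0$ for all $w\in W^{2,2}$. So $\delta/\nu$ is constant, and $\delta=0$. By the Fredholm alternative, $I+\mathcal J^*$ is invertible. The contractions $T_\eps$ converge strongly to $I$, so $T_\eps\mathcal J^*\to\mathcal J^*$ in norm. Hence $(I+T_\eps\mathcal J^*)^{-1}$ is uniformly bounded for small $\eps$.

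Let $\lambda_j$ be the eigenvalues of $-\Delta$, and let $\hat\nu_j$ be the coefficients of $\nu$ in an orthonormal eigenbasis. Since $\psi(a)\asymp\min\{1,a\}\asymp1-e^{-a}$,
\[
\|g_\eps\|_2^2\asymp\sum_j\min\{1,\eps\lambda_j\}^2\hat\nu_j^2\asymp\|\nu-e^{\eps\Delta}\nu\|_2^2 .
\]
As $f$ is Lipschitz, $\nu\in W^{2,2}$ if and only if $f\in W^{2,2}$. In that case $\|g_\eps\|_2=O(\eps)$, and \eqref{fredholm} gives $H(\nu_\eps|\nu)\le\chi^2(\nu_\eps|\nu)=O(\eps^2)$.

Now let $f\notin W^{2,2}$. Fatou's lemma gives $\|g_\eps\|_2/\eps\to\infty$. Each fixed coefficient of $g_\eps$ is $O(\eps)$, so $g_\eps/\|g_\eps\|_2\to0$ weakly. By compactness, $\|\mathcal J^*g_\eps\|_2=o(\|g_\eps\|_2)$. Equation \eqref{fredholm} says that $(I+T_\eps\mathcal J^*)(\delta_\eps+g_\eps)=T_\eps\mathcal J^*g_\eps+O(\eps)$. Therefore
\begin{equation}\label{leading}
\|\delta_\eps+g_\eps\|_2=o(\|g_\eps\|_2).
\end{equation}

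\emph{Step 3: from $L^2$ to KL.} Let $F(t)=-\partial_te^{t\Delta}\nu$. For $i=1,2$ we have $\partial_t^ie^{t\Delta}\nu(x)=\int\partial_t^ip_t(x,z)(\nu(z)-\nu(x))\,dz$. Since $\nu$ is Lipschitz, \eqref{heat} gives $\|F(t)\|_\infty\le Ct^{-1/2}$ and $\|F'(t)\|_\infty\le Ct^{-3/2}$ for $t\le1$. For $t\ge1$ both norms decay exponentially, so the same bounds hold. Checking on eigenfunctions shows that
\[
g_\eps=\int_0^\infty F(t)\,dt-\eps\sum_{j\ge1}F(j\eps).
\]
Hence $\|g_\eps\|_\infty\le\int_0^\eps\|F\|_\infty\,dt+\eps\|F(\eps)\|_\infty+\eps\int_\eps^\infty\|F'\|_\infty\,dt\le C\sqrt\eps$.

Put $u=\delta_\eps/\nu$. For $t\ge-1$ we have $|(1+t)\log(1+t)-t-t^2/2|\le Ct^2\min\{1,|t|\}$. So for every $\eta>0$,
\[
\big|H(\nu_\eps|\nu)-\tfrac12\|u\|^2\big|\le C\eta\|u\|^2+C\int_{|u|>\eta}u^2\,d\nu .
\]
For small $\eps$ we have $|g_\eps/\nu|\le\eta/2$, so $|u|\le2|u+g_\eps/\nu|$ on $\{|u|>\eta\}$. By \eqref{leading}, the last integral is $o(\|g_\eps\|_2^2)$ and $\|u\|^2\sim\int g_\eps^2\nu^{-1}dx$. Letting $\eta\to0$ completes the proof.
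\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}[Proof of (i)]
Multiplying the metric by $a$ and replacing $(\eps,G^2,\alpha)$ by $(a\eps,G^2/a,\alpha/a)$ changes neither the chain nor the statement. So it suffices to treat one stepsize on the unit sphere. Choose $h=\sqrt{2\eps}$ so that $\ell=h|v|$ has mean $2\pi+n^{-1/2}$. Then $2\pi^2\le n\eps\le C$.

Let $Y$ be the first coordinate function. Take $f=tY+\text{const}$, $G=t$ and $K=0$, and let $t\to0$ with $n$ fixed. By the Bakry--\'Emery criterion \cite{BGL}, $\nu$ satisfies LSI with constant $n/2$, hence also with $\alpha=c_0/(4n\eps)$. For small $t$ we have $\kappa\le2$, and \eqref{step} holds. By Theorem \ref{thm:main} and Corollary \ref{cor:rates}(a), $\nu_\eps$ converges to the uniform law as $t\to0$.

On the sphere, $Y_h=Y\cos\ell+\langle\grad Y,v/|v|\rangle\sin\ell$. Expanding $Z$ in \eqref{P} gives
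\[
PY=\E[\cos\ell]\,Y-\frac t{2n}\E[\ell\sin\ell]\,|\grad Y|^2+O(t^2).
\]
The uniform means of $Y^2$ and $|\grad Y|^2$ are $\frac1{n+1}$ and $\frac n{n+1}$. By stationarity,
\[
\E_{\nu_\eps}Y=-\frac{\Theta t}{n+1}+o(t),\qquad\Theta=\frac{\E[\ell\sin\ell]}{2\E[1-\cos\ell]},\qquad\text{whereas}\qquad\E_\nu Y=-\frac t{n+1}+o(t).
\]
Write $\ell=2\pi+X$. Then $\E X=n^{-1/2}$ and $\E X^2\le1/n+h^2\le C/n$. Using $|\sin X-X|\le X^2$, we find $\E[\ell\sin\ell]\ge2\pi n^{-1/2}-C/n$. Also $2\E[1-\cos\ell]\le\E X^2\le C/n$. So $\Theta-1\ge c\sqrt n$ for large $n$. Since $Y$ is $1$-Lipschitz, Talagrand's inequality with constant $n/2$ gives, for small $t$,
\[
H(\nu_\eps|\nu)\ge\tfrac n4(\E_{\nu_\eps}Y-\E_\nu Y)^2\ge ct^2\ge cn\eps G^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Pan \cite[Section 1]{Pan} shows the following for a fixed large integer $p$ and all $\lambda\ge1$. The doubly warped product
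\[
dr^2+F_1(r)^2g_{S^p}+F_2(r)^2d\vartheta^2,\qquad F_1=\frac{\sin r}{(1+\lambda^2\sin^2r)^{1/4}},\quad F_2=(\lambda^{-2}+\tan^2r)^{-1/2},
\]
with $r\in[0,\pi/2]$ and $\vartheta\in S^1$, is a smooth metric on $S^{p+2}$ with $\Ric\ge1$.

Let $\lambda$ be large. Under the uniform law $\nu$, the density of $r$ is proportional to $(\sqrt\lambda F_1)^pF_2$. This function is at most $r^{p/2-1}$ everywhere, at least $c$ on $[\frac12,1]$, and at least $c\lambda^{p/2+1}r^p$ on $[0,1/\lambda]$. Hence
\[
\nu(r\le s)\le Cs^{p/2},\qquad\nu(r\le1/\lambda)\ge c\lambda^{-p/2}.
\]
Let $\rho_0$ be $\nu$ conditioned on $\{r\le1/\lambda\}$. Then $H(\rho_0|\nu)=R_0=\frac p2\log\lambda+O(1)$, and $F_2(x_0)\ge\lambda/2$.

The Killing field $\partial_\vartheta$ has length $F_2\le\lambda$, and $\langle\dot\gamma,\partial_\vartheta\rangle$ is constant along geodesics. So, whatever the stepsize, $F_2(x_{k+1})\ge F_2(x_k)|\xi_k^1|/|\xi_k|$, where $\xi_k^1$ is the component of $\xi_k$ in the direction of $\partial_\vartheta$. Therefore $\E\log(\lambda/F_2(x_k))\le\log2+Ck$.

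For $k\le c\log\lambda$, Markov's inequality shows that $F_2(x_k)\ge\sqrt\lambda$ with probability at least $1/2$. Since $F_2\le1/r$, this event forces $r(x_k)\le\lambda^{-1/2}$, and that set has $\nu$-measure at most $C\lambda^{-p/4}$. By data processing, $H(\rho_k|\nu)\ge\frac p8\log\lambda-C\ge R_0/5$ for large $\lambda$.
\end{proof}

\end{document}
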